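# The limits of moment elimination for partially observed polynomial stochastic differential equation models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural identifiability of a partially observed stochastic differential equation (SDE) can be studied by eliminating unobserved moments from the moment equations. Browning, Chappell, Rahkooy, Loman and Baker do this exactly for two-dimensional near-linear models, and ask whether more general models can be treated. In this work, we establish limits on any such elimination, for polynomial models with one observed variable and an unrestricted initial distribution. In two dimensions, we give a condition on the moment stencil, strictly weaker than theirs, that guarantees infinitely many independent equations in the observed moments. For stencils that include their lower-order terms the condition is sharp: if it fails, a generic model has at most five. With two or more unobserved variables, a generic non-linear drift with a free affine part leaves at most one equation, which does not involve the noise. Finally, for a Lotka-Volterra model with environmental noise, an equation exists exactly when a ratio of two rate constants is a positive rational number. Its least possible order is one more than the denominator.

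## 1 Introduction

Fluctuations in biological data can reveal parameters that mean behaviour does not [1, 2]. To use this information reliably, one must know which parameters of a stochastic model are structurally identifiable from the variables that are measured.

For polynomial ordinary differential equation (ODE) models, a standard approach is to eliminate the unobserved variables and inspect the resulting input-output equation [3]. Elimination always succeeds, and the order of the equation is at most the number of states. Its monomials can be bounded in advance [4], and its coefficients describe what is identifiable from repeated experiments [5].

For non-linear SDEs, the moment equations generally form an infinite system, and these guarantees are lost. Some structured models have closed finite subsystems [6, 7], and others can be closed approximately [2]. Browning et al. [8] showed that closure is not required. Suppose that $x$ is observed, $y$ is not, and the equation for $m_{i,j}=\langle x^iy^j\rangle$ involves only moments $m_{i+u,j+v}$ with

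$$v\le 0,\qquad\text{or}\qquad v=1\ \text{ and }\ u<0. \tag{1}$$

Their algorithm then produces a sequence of *necessarily satisfied equations* in the moments of $x$. The algorithm fails for a Lotka-Volterra model. The authors leave open whether other moment-based eliminations could do better, and anticipate difficulties with several unobserved variables. Later work treats fully observed reaction networks [9] and velocity-jump processes [10]. We know of no earlier result on when a necessarily satisfied equation can fail to exist.

In this work, we study existence independently of any algorithm. In Section 2, we reduce it to a linear problem for the generator. In Section 3, we replace (1) with a half-plane condition and show that the new condition is sharp for stencils that include their lower-order terms. We then classify generic two-dimensional models with additive noise and a free affine drift, finding that (1) misses exactly one family. We also show that the Lotka-Volterra model of [8] has no necessarily satisfied equation, and that a quadratic variant requires equations of arbitrarily high order. In Section 4, we show that a second unobserved variable leaves at most one equation for a generic non-linear drift with a free affine part.

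## 2 Preliminaries

We consider a state $\mathbf z=(x,y_1,\dots,y_n)$, of which only $x$ is observed, with generator

$$L=\sum_k f_k\,\partial_k+\tfrac12\sum_{k,l}G_{kl}\,\partial_k\partial_l .$$

The drift $\mathbf f$ and the diffusion matrix $\mathbf G$ are polynomial, and the state space has non-empty interior. The moment equations are $\langle\varphi\rangle'=\langle L\varphi\rangle$ for polynomials $\varphi$. The observed moments $m_i=\langle x^i\rangle$ therefore have derivatives $m_i^{(k)}=\langle L^kx^i\rangle$.

As in [8], we treat these equations algebraically. They describe the process whenever it exists with moments that are locally bounded in time. Our arguments do not require $\mathbf G$ to be positive semi-definite everywhere.

**Definition 2.1.** A *necessarily satisfied equation* (NSE) is a non-zero polynomial relation, with constant coefficients, among finitely many $m_i^{(k)}$ ($i\ge1$, $k\ge0$) that holds for every compactly supported distribution of $\mathbf z$.

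We represent a linear expression $c+\sum c_{ik}m_i^{(k)}$ by the polynomial

$$R(\lambda,x)=c+\sum c_{ik}\lambda^kx^i=\sum_k\lambda^kR_k(x).$$

**Lemma 2.2.** *Every NSE lies in the ideal generated by the linear NSEs in the same quantities. A non-zero linear expression is an NSE if and only if $R=(\lambda-L)U$ for a polynomial $U(\lambda,\mathbf z)$.*

*Proof.* As the distribution varies, a finite list of the quantities $\langle L^kx^i\rangle$ ranges over a convex set. This set has non-empty interior in its affine hull. A polynomial that vanishes on it therefore lies in the ideal generated by the affine equations of the hull.

By taking point masses, we see that $R$ is an NSE exactly when $\sum_kL^kR_k=0$. In that case $R=\sum_k(\lambda^k-L^k)R_k=(\lambda-L)U$, where

$$U=\sum_k\sum_{l<k}\lambda^{k-1-l}L^lR_k. \tag{2}$$

Conversely, the map $\sum\lambda^kV_k\mapsto\sum L^kV_k$ annihilates every polynomial $(\lambda-L)U$. ∎

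For example, the model $dx=y\,dt+dW_1$, $dy=x^2dt+dW_2$ has the NSE $m_1''-m_2=0$, with $U=\lambda x+y$.

We do not wish to count derivatives of an NSE as new equations, so we work over the field $K=\mathbb R(\lambda)$.

**Definition 2.3.** The *rank* of $L$ is the dimension over $K$ of
$$\{U\in K[\mathbf z]:\ U(\mathbf 0)=0,\ (\lambda-L)U\in K[x]\}.$$
We write $\operatorname{rank}_N L$ for the dimension when $U$ is restricted to degree at most $N$.

The operator $\lambda-L$ is injective on $K[\mathbf z]$, as one sees by clearing denominators and taking the highest power of $\lambda$. It also maps $K$ onto $K$. The rank is thus the largest number of linear NSEs that are independent over $K$, modulo terms free of $x$. By Lemma 2.2, rank zero means that there is no NSE at all, linear or non-linear.

Rank zero also limits what can be learnt from finitely many derivatives of the observed moments.

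**Proposition 2.4.** *Let $L$ have rank zero, let $\mu$ be a compactly supported initial distribution with a density, and fix $N$. Every generator $L^*$ of no greater degree that is sufficiently close to $L$ has an initial distribution giving the same values of $m_i^{(k)}(0)$ for all $i,k\le N$.*

*Proof.* List $1$ and the polynomials $L^kx^i$ as $F_0,\dots,F_r$, and let $F_j^*$ be their counterparts for $L^*$. The $F_j$ are linearly independent, so their Gram matrix under $\mu$ is invertible. For $L^*$ near $L$, the system
$$\sum_l c_l\int F_j^*F_l^*\,d\mu=\int(F_j-F_j^*)\,d\mu$$
therefore has a small solution. The measure $(1+\sum c_lF_l^*)\mu$ is then positive and has the required integrals, including total mass one. ∎

A *family* $\mathcal F$ is a finite-dimensional affine space of generators. A property is *generic* in $\mathcal F$ if it holds outside a countable union of proper algebraic subsets, and hence for almost all coefficients. We denote by $\overline{\mathcal F}$ the smallest set that contains $\mathcal F$ and is closed under:

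- multiplication by non-zero constants;
- affine changes of coordinates in which the new $x$ depends only on the old $x$;
- limits of coefficients.

**Lemma 2.5.** *A generic $L\in\mathcal F$ satisfies $\operatorname{rank}_NL\le\operatorname{rank}_NL_0$ for all $N$ and all $L_0\in\overline{\mathcal F}$. Moreover, $\operatorname{rank}_NL_0$ is at most the corresponding real dimension when $\lambda$ is replaced by any real number.*

*Proof.* The quantity $\operatorname{rank}_NL$ is the nullity of a matrix whose entries are affine in $\lambda$ and the coefficients of $L$. Specialising $\lambda$ cannot lower this nullity, and each condition $\operatorname{rank}_NL\ge r$ is algebraic in $L$. The minimum $r_N$ over $\mathcal F$ is therefore attained outside a proper algebraic subset. The generators with $\operatorname{rank}_N\ge r_N$ include $\mathcal F$ and are closed under the three operations, so they include $\overline{\mathcal F}$. ∎

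## 3 Partially observed two-dimensional systems

We first take a single unobserved variable $y$, and write the drift as $(f,g)$.

### 3.1 Stencil criterion

A term $x^ky^l\partial_x^\alpha\partial_y^\beta$, with $\alpha+\beta\in\{1,2\}$, has *shift* $(u,v)=(k-\alpha,l-\beta)$. It places $m_{i+u,j+v}$ in the equation for $m_{i,j}$. A *stencil* is a finite set $S$ of shifts, and $\mathcal F_S$ is the span of all terms whose shifts lie in $S$.

We call $S$ *complete* if it contains $(0,0)$ and, with each of its shifts, every shift that is no larger in either coordinate. For such a stencil, the generators whose diffusion matrix is positive definite at the origin form a non-empty open subset of $\mathcal F_S$.

**Theorem 3.1.** *Consider the condition that, for some $\kappa>0$,*

$$\kappa u+v<1\qquad\text{for all }(u,v)\in S. \tag{3}$$

1. *If (3) holds, every generator in $\mathcal F_S$ has infinite rank.*
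2. *If $S$ is complete and (3) fails for every $\kappa>0$, a generic generator in $\mathcal F_S$ has rank at most five.*

Geometrically, the stencil must lie strictly below a line of negative slope through $(0,1)$. Condition (1) is the case in which this line can be taken arbitrarily close to horizontal.

Part 1 follows from a dimension count, of the kind used for holonomic functions by Lipshitz [11] and Zeilberger [12].

*Proof of part 1.* Take $\kappa=w_x/w_y$ with positive integers $w_x,w_y$, and give $x^iy^j$ the weight $iw_x+jw_y$. By (3), the operator $\lambda-L$ raises weight by at most $w_y-1$. If $U$ has weight at most $N$, we can therefore write uniquely

$$(\lambda-L)U=R(x)+yV(x,y), \tag{4}$$

where $V$ has weight at most $N-1$. The kernel of $U\mapsto V$ thus has dimension at least the number of monomials of weight exactly $N$. For $N=kw_xw_y$, this number is at least $k+1$. Removing the constants, the rank is at least $k$, for every $k$. ∎

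Failure of this count does not by itself rule out a kernel. For the converse we need the following lemma, which is proved in Appendix A.2.

**Lemma 3.2.** *Let $\alpha,\gamma\ge1$, $\beta\ge2$ and $\delta\in\{0,1,2\}$ be integers with*

$$\gamma(\beta-1)\ge\alpha(\delta+1). \tag{5}$$

*Define*

$$L_0=y^\beta\partial_x^\alpha+\begin{cases}x^\gamma y\,\partial_y+\partial_y,&\delta=0,\\ x^\gamma\partial_y,&\delta=1,\\ x^\gamma\partial_y^2+\partial_y,&\delta=2.\end{cases}$$

*The rank of $L_0$ is at most $\alpha-1$ if $\delta\le1$, and at most $3\alpha-1$ if $\delta=2$.*

We also use the fact that

$$x^ky^l\partial_x\ \text{ has rank zero for }k,l\ge1. \tag{6}$$

Indeed, for this generator the polynomials $L^jR_j=y^{jl}(x^k\partial_x)^jR_j$ carry distinct powers of $y$, and each is non-zero if $R_j$ is non-constant.

*Proof of part 2.* If $S$ has a shift with $u\ge0$ and $v\ge1$, then it contains $(0,1)$. Hence $xy\,\partial_x\in\mathcal F_S$, and the generic rank is zero by (6) and Lemma 2.5.

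Otherwise, only two kinds of shift constrain $\kappa$:

- a shift $(-\alpha,\beta)$ with $\alpha\ge1$ and $\beta\ge2$ requires $\kappa>(\beta-1)/\alpha$;
- a shift $(\gamma,-\delta)$ with $\gamma\ge1$ and $\delta\ge0$ requires $\kappa<(\delta+1)/\gamma$.

Since (3) fails, $S$ contains one shift of each kind such that (5) holds. Necessarily $\alpha,\delta\le2$, and completeness gives $(0,-1)\in S$. Thus $\mathcal F_S$ contains the generator of Lemma 3.2, which has rank at most five. Lemma 2.5 completes the proof. ∎

### 3.2 Wright-Fisher model with feedback

We next show that the larger class contains well-posed models whose NSEs are informative. Let $y$ be an unobserved allele frequency, and let $x$ be a signal that is produced by homozygotes and feeds back on $y$:

$$\begin{aligned}dx&=(by^2-ax)\,dt+\sqrt{p\,x(1-x)}\,dW_1,\\ dy&=(c+ex-d\,y)\,dt+\sqrt{s\,y(1-y)}\,dW_2.\end{aligned} \tag{7}$$

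All seven parameters are positive. We assume $b\le a$ and $c+e\le d$, so that the process remains in $[0,1]^2$.

The shift $(-1,2)$ violates (1), but (3) holds with $(w_x,w_y)=(3,2)$. The moment equations do not close: the part of $L$ that raises weight is $by^2\partial_x+ex\partial_y$, and no power of it annihilates $x$.

Writing $D_k$ for the time derivative plus the constant $k$, we have

$$\begin{aligned}
D_am_1&=b\,m_{0,2}, & D_{2d+s}m_{0,2}&=(2c+s)m_{0,1}+2e\,m_{1,1},\\
D_{a+d}m_{1,1}&=b\,m_{0,3}+c\,m_1+e\,m_2, & D_{3d+3s}m_{0,3}&=3(c+s)m_{0,2}+3e\,m_{1,2},\\
D_{2a+p}m_2&=2b\,m_{1,2}+p\,m_1, & D_dm_{0,1}&=c+e\,m_1.
\end{aligned}$$

The first five equations give

$$\begin{aligned}
D_aD_{2d+s}D_{a+d}D_{3d+3s}\,m_1={}&b(2c+s)D_{a+d}D_{3d+3s}\,m_{0,1}+be^2\big(2D_{3d+3s}+3D_{2a+p}\big)m_2\\
&+be\big(2cD_{3d+3s}+6(c+s)D_a-3ep\big)m_1.
\end{aligned} \tag{8}$$

Applying $D_d$ removes the last unobserved moment and yields the NSE

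$$\begin{aligned}
D_dD_aD_{2d+s}&D_{a+d}D_{3d+3s}\,m_1=be^2D_d\big(2D_{3d+3s}+3D_{2a+p}\big)m_2+3bc(2c+s)(a+d)(d+s)\\
&+be\Big[(2c+s)D_{a+d}D_{3d+3s}+D_d\big(2cD_{3d+3s}+6(c+s)D_a-3ep\big)\Big]m_1.
\end{aligned} \tag{9}$$

Up to scale, this is the only linear NSE in these quantities. To see this, let $\Sigma$ be the span of the eight polynomials $1,x,Lx,\dots,L^4x,x^2,Lx^2$. From $Lx$ and $Lx^2$, it contains $y^2$ and $xy^2$. Equation (8), with $(L+d)y=c+ex$, shows that it contains $a(2d+3s)y$. From $L^2x$ and $L^3x$, it then contains $xy$ and $y^3$. Hence $\Sigma$ is the whole eight-dimensional space of polynomials of weight at most seven. Since $L^2x^2$ has weight eight, it lies outside $\Sigma$, and uniqueness follows.

Suppose now that a second positive parameter vector can reproduce the curves $m_1,m_2$ arising from every initial distribution of the first. Its equation (9) is then an NSE of the first model, and so has the same coefficients. These coefficients determine the parameters as follows.

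1. The terms in $m_2$ give $be^2$ and the two numbers $d<\tfrac15\big(6(a+d+s)+3p\big)$.
2. The terms in $m_1^{(4)}$ and $m_1^{(3)}$ give the sum, and the sum of squares, of the five subscripts on the left. The sum fixes $a+2s$. The sum of squares is then a quadratic in $s$ with leading coefficient $18$. This leaves at most two choices of $(a,s,p)$.
3. The term in $m_1''$ gives $be(10c+7s)$, and the constant gives $bc(2c+s)$. Together with $be^2$, these fix $c(2c+s)/(10c+7s)^2$, which is strictly increasing in $c$. Thus $c$, $b$ and $e$ are determined.

In this multi-experiment sense [5], the mean and second moment of $x$ identify all seven parameters up to at most two possibilities.

### 3.3 Additive noise

For additive noise, we can classify models by the individual monomials in the drift, without assuming a complete stencil.

**Theorem 3.3.** *Fix a constant diffusion matrix. Let the drift $(f,g)$ contain all affine terms and a prescribed finite set of non-linear monomials, each term with a free coefficient. Every member of this family has infinite rank if either*

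1. *the family is near-linear, with $f=f_0(x)+by$ and $g=g_0(x)+g_1(x)y$; or*
2. *the only non-linear monomial is $y^2$ in $f$.*

*In all other cases, a generic member has no NSE.*

*Proof.* In the first case (3) holds for small $\kappa$, and in the second it holds for $\kappa=3/2$.

For the converse, divide the drift by $\varepsilon$, multiply the generator by $\varepsilon$, and let $\varepsilon\to0$. This shows that $\overline{\mathcal F}$ contains the noise-free models. By Lemma 2.5, it suffices to find, for each $N$, one such model with $\operatorname{rank}_N=0$. At least one of the following cases applies.

*(a) The drift $f$ contains $x^ky^l$ with $k,l\ge1$.* We use (6).

*(b) The drift $g$ contains $x^ky^l$ with $l\ge2$.* Take $L_0=y\partial_x+x^ky^l\partial_y$, and let $\varphi(x)y^j$ be the leading term of $U$ in $y$. If $j\ge1$, the coefficient of $y^{j+l-1}$ in $(L_0-\lambda)U$ is $jx^k\varphi$, with $\varphi'$ added when $l=2$. This is non-zero. If $j=0$, the coefficient of $y$ is $\varphi'$, so $U$ must be constant.

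*(c) The drift $f$ contains $y^\beta$ with $\beta\ge3$.* We use Lemma 3.2 with $\alpha=\gamma=\delta=1$.

*(d) The drift $f$ contains $y^2$, and $g$ contains $x^\gamma$ with $\gamma\ge2$ or $x^\gamma y$ with $\gamma\ge1$.* We use Lemma 3.2 with $\alpha=1$, $\beta=2$, and $\delta=1$ or $\delta=0$ respectively.

*(e) The drift $f$ contains $y^2$ and $x^k$ with $k\ge2$.* Take $L_0=(y^2-x^k)\partial_x+\varepsilon x\partial_y$ and $\lambda=-\varepsilon$. Suppose that for every $\varepsilon>0$ there is a real polynomial $U_\varepsilon$, of degree at most $N$, with no constant term and with coefficient vector of norm one, such that

$$(y^2-x^k)\,\partial_xU_\varepsilon+\varepsilon\,(U_\varepsilon+x\,\partial_yU_\varepsilon)\in\mathbb R[x].$$

Then $U_\varepsilon+x\partial_yU_\varepsilon$ takes equal values at the two points $(x,\pm x^{k/2})$, for every $x>0$. A subsequential limit $U\ne0$ as $\varepsilon\to0$ has the same property. It also satisfies $(y^2-x^k)\partial_xU\in\mathbb R[x]$, so $U=\sum_{j\ge1}u_jy^j$. Comparing the values at the two points gives

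$$\sum_{j\text{ odd}}u_j\,x^{kj/2}+\sum_{j\text{ even}}j\,u_j\,x^{1+k(j-1)/2}=0.$$

The exponents are distinct because $k\ge2$. Hence $U=0$, a contradiction. ∎

### 3.4 Lotka-Volterra models

The model on which the algorithm of [8] fails is

$$dx=(ax+bxy)\,dt+p\,dW_1,\qquad dy=(cy+d\,xy)\,dt+s\,dW_2. \tag{10}$$

Here no genericity assumption is needed.

**Proposition 3.4.** *If $b\ne0$, model (10) has no NSE.*

*Proof.* Suppose that $U=\sum_{j=0}^nu_j(x)y^j$, with $u_n\ne0$, satisfies $(\lambda-L)U\in K[x]$. The coefficient of $y^{n+1}$ gives $bxu_n'=0$, so $u_n\in K$. If $n\ge1$, the coefficient of $y^n$ gives
$$(\lambda-nc-nd\,x)\,u_n=bx\,u_{n-1}'.$$
This is impossible at $x=0$. Hence $U$ is constant. ∎

We now add self-limitation of the unobserved species, and let the noise scale with population size:

$$dx=x(a+by)\,dt+px\,dW_1,\qquad dy=y(c+d\,x-ey)\,dt+sy\,dW_2. \tag{11}$$

For $b,e>0$ and $d<0$, this is a predator-prey model in which the predator is observed. On the positive quadrant, $V=1+|d|x+by$ satisfies $LV^k\le C_kV^k$ for each $k\ge1$. The process therefore exists for all time, with finite moments from any compactly supported initial distribution.

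**Theorem 3.5.** *Let $b\ne0$ in (11), and set $\rho=e/b$.*

1. *If $\rho$ is not a positive rational number, there is no NSE.*
2. *If $\rho=I/J$ with coprime positive integers $I$ and $J$, the rank is infinite. Every NSE involves a moment of order at least $I$ and a derivative of order at least $J+1$. There is an NSE whose highest derivative has order exactly $J+1$.*

*Proof.* For constants $\theta_{ij}$, we have

$$L\,x^iy^j=\theta_{ij}\,x^iy^j+jd\,x^{i+1}y^j+b(i-\rho j)\,x^iy^{j+1}. \tag{12}$$

By Lemma 2.2, it suffices to consider a linear NSE $R=(\lambda-L)U$. Discard the term of $U$ that is constant in $(x,y)$. Let $x^iu(y)$ be the remaining part of lowest degree in $x$, and let $j\le n$ be the lowest and highest degrees in $u$.

By (12), the coefficient of $x^iy^j$ in $(\lambda-L)U$ is a non-zero multiple of $\lambda-\theta_{ij}$. Hence $j=0$. It follows that $i\ge1$ and that $R$ involves $x^i$. The coefficient of $x^iy^{n+1}$ is a non-zero multiple of $i-\rho n$, so $i=\rho n$. Thus $\rho$ is a positive rational number, $I$ divides $i$, and $J$ divides $n\ge1$.

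Since $L$ raises the degree in $y$ by at most one, (2) gives $\deg_\lambda R\ge\deg_yU+1\ge J+1$.

Conversely, for $k\ge1$ put $n=kJ$ and $u_n=x^{kI}$, and seek $U=\sum_{j=0}^nu_jy^j$. Define $\Theta_jx^l=\theta_{lj}x^l$. The coefficient of $y^{n+1}$ in $(\lambda-L)U$ vanishes, and that of $y^j$ vanishes when

$$b\big(x\partial_x-\rho(j-1)\big)u_{j-1}=(\lambda-\Theta_j-jd\,x)\,u_j,\qquad j=n,\dots,1.$$

The operator on the left is invertible on $x^{kI}\mathbb R[\lambda,x]$, because $kI=\rho n>\rho(j-1)$. We can therefore solve these equations successively, with $\deg_\lambda u_j\le n-j$. Then $R=(\lambda-\Theta_0)u_0$ is an NSE of order at most $n+1$, and $k=1$ attains the lower bound. The solutions for different $k$ have different degrees in $y$, so the rank is infinite. ∎

For example, $e=b$ gives the second-order equation

$$m_1''-(2a+c)m_1'+a(a+c)m_1=\tfrac d2\big(m_2'-(2a+p^2)m_2\big).$$

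If instead $e=1.001\,b$, every NSE involves a derivative of order at least $1001$. In contrast with ODE models, the least order of an NSE cannot be bounded in terms of the dimension and degree of the model.

## 4 Systems with several unobserved variables

With two or more unobserved variables, even near-linear models generically lose the infinite sequence of NSEs.

**Theorem 4.1.** *Let $n\ge2$, and fix any polynomial diffusion matrix. Let the drift contain all affine terms and a prescribed non-empty finite set of non-linear monomials, each term with a free coefficient.*

1. *If every non-linear monomial is a power of $x$, the generic rank is one. The corresponding NSE is determined by the drift and does not involve the diffusion matrix.*
2. *Otherwise, a generic member has no NSE.*

*Proof.* In the first case, take $U$ to be a linear form in $\mathbf z$. Then $(\lambda-L)U$ is a polynomial in $x$ plus a linear form in $\mathbf y$, and does not depend on the diffusion matrix. Removing the linear form imposes $n$ conditions on $n+1$ coefficients, so the rank is at least one.

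For the upper bounds, we reduce to three noise-free systems. Call a vector field $M$ *available* if $\overline{\mathcal F}$ contains $A+\sigma M$ for every affine vector field $A$ and every real $\sigma$. Availability is preserved by the operations defining $\overline{\mathcal F}$, and by adding affine fields. Scaling out the noise as in Theorem 3.3 shows that each prescribed monomial field is available.

Choose such a field, of degree $k$ in $x$ and total degree $l$ in $\mathbf y$, with $l\ge1$ if possible. Take a basis $\mathbf v_1=(1,\dots,1),\mathbf v_2,\dots,\mathbf v_n$ of $\mathbb R^n$. If the field points along an unobserved coordinate, let $\mathbf v_2$ be that direction. Introduce new coordinates by
$$\mathbf y=\tilde y_1\mathbf v_1+\varepsilon\sum_{j\ge2}\tilde y_j\mathbf v_j.$$
Rescaling, letting $\varepsilon\to0$ and dropping the tildes, we find that $x^ky_1^l\partial_{y_2}$ or $x^ky_1^l\partial_x$ is available.

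In the latter case, use $y_2+x/\varepsilon$ as the new coordinate $y_2$. This turns $\partial_x$ into $\partial_x+\varepsilon^{-1}\partial_{y_2}$, and a further limit gives the former case. Writing $(y,w)=(y_1,y_2)$, we conclude that $x^ky^l\partial_w$ is available.

We hold any further variables constant. For a noise-free system, a linear NSE implies that

$$\sum_j\frac{d^j}{dt^j}R_j\big(x(t)\big)=0 \tag{13}$$

along every solution. Let $\varphi_r$ be the solution of $\varphi''=\varphi^r$ on $t>0$ given by $\exp(-t)$ if $r=1$, and by a suitable positive multiple of $t^{-2/(r-1)}$ if $r\ge2$.

*Case 1: $k,l\ge1$.* Consider $x'=w$, $w'=x^ky^l$, $y'=0$. For every $\sigma>0$, there is a solution with $x(t)=\varphi_k(\sigma t)$. Equation (13) becomes $\sum_j\sigma^j(R_j\circ\varphi_k)^{(j)}=0$, so each summand vanishes. Each $R_j\circ\varphi_k$ is thus a polynomial in $t$ with a finite limit at infinity. Hence every $R_j$ is constant, and the rank is zero.

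*Case 2: $k=0$, $l\ge2$.* Consider $x'=y'=w$, $w'=y^l$. For every $\sigma$, there is a solution with $x=\varphi_l+\sigma$. If $R$ has degree $m\ge1$ in $x$, we differentiate (13) $m-1$ times with respect to $\sigma$. This gives a non-trivial linear relation among $1,\varphi_l,\varphi_l',\dots$. These are non-zero multiples of distinct powers of $t$, so no such relation exists, and the rank is zero.

*Case 3: $l=0$, $k\ge2$.* Translate $x$ by $\sigma$, remove the affine part of $(x+\sigma)^k\partial_w$, divide by $\sigma^{k-2}$, and let $\sigma\to\infty$. This shows that $x^2\partial_w$ is available. Consider

$$x'=w,\qquad w'=2x^2+y,\qquad y'=0.$$

With weights $2,3,4$ for $x,w,y$, the polynomial $L^jx^i$ is homogeneous of weight $j+2i$. Every linear NSE is therefore a sum of homogeneous NSEs
$$\sum_{i=1}^mc_i\lambda^{N-2i}x^i,\qquad c_m\ne0,\quad N\ge2m.$$
We claim that $m=2$ in each of these.

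The system has a solution with $y=-2$ and $x=3\tanh^2t-2$. Along it, $x-1$ and all its derivatives decay exponentially as $t\to\pm\infty$. By (13), the function $\sum_ic_i(x^i-1)^{(2m-2i)}$ is a polynomial in $t$, and so it is zero. Integrating over $\mathbb R$ and substituting $\tau=\tanh t$ gives

$$0=\int_{\mathbb R}(x^m-1)\,dt=-6\sum_{j=0}^{m-1}(-1)^jB_j,\qquad B_j=\int_0^1(2-3\tau^2)^j\,d\tau. \tag{14}$$

Integration by parts gives $(2j+1)B_j=4jB_{j-1}+(-1)^j$. Thus $B_0=B_1=1$ and, by induction,
$$(2j+1)(B_j-B_{j-1})=(2j-1)B_{j-1}+(-1)^j>0\qquad(j\ge2).$$
The first two terms of the sum in (14) cancel, and the later terms alternate with strictly increasing magnitude. The sum therefore vanishes only for $m=2$, as claimed.

Every linear NSE consequently has degree exactly two in $x$. Two independent ones would have a combination of degree one, so the rank is at most one.

Lemma 2.5 now gives both parts of the theorem. ∎

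## 5 Discussion

Exact elimination of unobserved moments extends beyond the near-linear class of [8], but only so far. In two dimensions, the boundary for complete stencils is condition (3). For generic models with additive noise and a free affine drift, this adds one family to those already covered. With a second unobserved variable and a generic non-linear drift, at most one equation survives, and it says nothing about the noise. In these cases the difficulties noted in [8] cannot be removed by a better algorithm, because the required equations do not exist.

Our generic statements assume that coefficients vary independently. Models with tied coefficients, such as chemical Langevin equations, may lie in the exceptional set, and Theorem 3.5 shows that such a set can be dense. We do not claim that the constant five in Theorem 3.1 is optimal.

The absence of an NSE does not imply that a model is non-identifiable. Our results concern relations among integer moments that hold for all initial distributions. Sample paths, stationarity or a known initial condition all supply other information, as do non-polynomial observables. For instance, (12) with real exponents yields a second-order relation between $\langle x^\rho\rangle$ and $\langle x^{\rho+1}\rangle$ for every $\rho>0$. For models of rank zero, an analysis by elimination must draw on additional information of this kind.

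## Appendix

### A.1 Algorithm for two-dimensional models

The proof of Theorem 3.1 gives the following procedure.

1. List the shifts of $L$, and find positive integers with $w_xu+w_yv<w_y$ for every shift. Such integers exist exactly when (3) holds.
2. Choose $k\ge1$. Let $U$ be a general combination of the non-constant monomials of weight at most $kw_xw_y$.
3. Solve the linear system $V=0$ in (4) over $\mathbb R(\lambda)$. It has at least $k$ independent solutions.
4. Clear denominators, and replace $\lambda^jx^i$ by $m_i^{(j)}$ in each resulting $R$, with $m_0=1$.

### A.2 Proof of Lemma 3.2

We count sign changes in the coefficients of $U$ along parallel lattice lines. The argument is a discrete relative of the use of Rolle's theorem in two-point interpolation [13].

**Setting up the recurrence.** Set $\lambda=-1$ if $\delta=1$, and $\lambda=0$ otherwise. By Lemma 2.5, it suffices to bound the real solutions of $(L_0-\lambda)U\in\mathbb R[x]$. The operator $L_0-\lambda$ has three terms, with shifts

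$$P=(-\alpha,\beta),\qquad Q=(\gamma,-\delta),\qquad T=(0,-r),$$

where $r=0$ if $\delta=1$, and $r=1$ otherwise. We show that every non-zero solution contains one of the monomials

$$x^i\quad(\text{if }\delta\le1),\qquad\qquad x^i,\ x^iy,\ x^iy^{\beta+2}\quad(\text{if }\delta=2), \tag{A1}$$

with $0\le i<\alpha$. A solution is then determined by these $\alpha$ or $3\alpha$ coefficients. One of them is the constant term, so the lemma follows.

For $z=(i,j)\in\mathbb Z^2$, let $U[z]$ be the coefficient of $x^iy^j$, taken to be zero outside the non-negative quadrant. Call $(i,j)$ a *row* if $i\ge0$ and $j\ge1$. Whenever one of the three shifts takes a monomial to a row, the corresponding term multiplies it by a positive number. Put

$$E=Q-P=(\alpha+\gamma,\,-\beta-\delta),\qquad F=T-P=(\alpha,\,-\beta-r).$$

Whenever $z+P$ is a row, we therefore have

$$A\,U[z]+B\,U[z-E]+C\,U[z-F]=0, \tag{A2}$$

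where $A,B,C>0$ depend on $z$. Condition (5) is equivalent to

$$\alpha(\beta+\delta)\le(\alpha+\gamma)(\beta-1), \tag{A3}$$

which implies that $E$ and $F$ are linearly independent.

Choose a coset $z_0+\mathbb ZE+\mathbb ZF$ on which $U$ does not vanish, and define
$$u_\ell(k)=(-1)^k\,U[z_0+kE+\ell F].$$
We call $\ell$ the *level*, and choose $z_0$ so that $0$ is the least level with $u_\ell\ne0$. Equation (A2) becomes

$$A\,u_\ell(k)-B\,u_\ell(k-1)=-C\,u_{\ell-1}(k). \tag{A4}$$

On level $\ell$, let $i_\ell$ be the least non-negative residue of the first coordinate modulo $\alpha+\gamma$. Let $j_\ell$ be that of the second coordinate modulo $\beta+\delta$. Then, with these respective moduli,

$$i_\ell\equiv i_0+\ell\alpha,\qquad j_\ell\equiv j_0+\ell(\delta-r).$$

Call the level *left-closed* if $i_\ell\ge\alpha$, and *right-closed* if $j_\ell>\delta$. Let $\chi_\ell\in\{0,1,2\}$ be the number of these two properties that hold.

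If the level meets the quadrant, it does so in an interval $k_-\le k\le k_+$. Equation (A4) holds for $k_-<k\le k_+$. It also holds at $k=k_-$ if the level is left-closed, and at $k=k_++1$ if it is right-closed.

**Counting sign changes.** Let $\nu_\ell$ be the greatest length of a subsequence of $u_\ell$ whose entries are non-zero and alternate in sign. We claim that

$$\nu_{\ell-1}\ge\nu_\ell-1+\chi_\ell\qquad\text{whenever }u_\ell\ne0. \tag{A5}$$

Take such a subsequence, at positions $k_1<\dots<k_{\nu_\ell}$. We locate points at which the left side of (A4) has a known strict sign.

- For each $q\ge2$, take the first $k>k_{q-1}$ at which $u_\ell$ has the sign of $u_\ell(k_q)$. The left side has that sign there.
- If the level is left-closed, take the first $k\ge k_-$ at which $u_\ell$ has the sign of $u_\ell(k_1)$. The left side has that sign there.
- If the level is right-closed, take the first $k>k_{\nu_\ell}$ at which $u_\ell$ no longer has the sign of $u_\ell(k_{\nu_\ell})$. The left side has the opposite sign there.

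Listed in increasing order, these $\nu_\ell-1+\chi_\ell$ points give alternating signs of $u_{\ell-1}$. This proves (A5).

Since $u_{-1}=0$, we obtain $\nu_0=1$ and $\chi_0=0$. Thus $i_0<\alpha$ and $j_0\le\delta$. Moreover, (A4) shows that $u_0$ is non-zero at every point of level $0$ in the quadrant.

**Some level vanishes.** Put $h=\beta+\delta-1-j_0\ge1$. For $1\le\ell\le h$, we have

$$j_\ell=j_0+\ell\quad(\text{if }\delta\ge1),\qquad\qquad j_\ell=\beta-\ell\quad(\text{if }\delta=0). \tag{A6}$$

Exactly $\beta-1$ of the levels $1,\dots,h$ are therefore right-closed.

A level $\ell\ge1$ fails to be left-closed exactly when the interval $(i_0+(\ell-1)\alpha,\ i_0+\ell\alpha]$ contains a multiple of $\alpha+\gamma$. The number of such levels up to $h$ is $\lfloor(i_0+h\alpha)/(\alpha+\gamma)\rfloor$. This is at most $\beta-2$, since (A3) gives

$$i_0+h\alpha<\alpha(h+1)\le\alpha(\beta+\delta)\le(\alpha+\gamma)(\beta-1).$$

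Hence $\sum_{\ell=1}^h(\chi_\ell-1)\ge1$. If $u_1,\dots,u_h$ were all non-zero, summing (A5) would give $\nu_0\ge\nu_h+1\ge2$, a contradiction.

**Locating level zero.** There is thus a least $t\in\{0,\dots,h-1\}$ with $u_{t+1}=0$. Let $z$ be a point of level $t$ with $U[z]\ne0$. If $z+T$ were a row, then (A2) at $z+F$ would give $U[z]=0$. The second coordinate of $z$ is therefore at most $r$. It follows that $u_t$ is supported at a single point, and that $j_t\le r$.

If $t=0$, level $0$ meets the quadrant only at $(i_0,j_0)$, and $j_0\le\min(r,\delta)$. This is one of the monomials in (A1).

If $t\ge1$, then (A6), $t\le h-1$ and $j_t\le r$ force $\delta=2$, $t=1$ and $j_0=0$. The single point supporting $u_1$ then has second coordinate $1$. Let $z=(i_0,j)$ be the leftmost point of level $0$ in the quadrant, so that $U[z]\neq0$ and $\beta+2$ divides $j$. If $j>0$, then $z+T$ is a row, and (A2) requires $U[z+F]$ or $U[z+F-E]$ to be non-zero. These points have second coordinates $j-\beta-1$ and $j+1$, so $j=\beta+2$. Thus $j\in\{0,\beta+2\}$, and $U$ again contains a monomial in (A1). ∎
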